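\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}

\begin{document}

\title[Optimal control of a cascade of large dams]{Optimal control of a long cascade of large dams\\ with independent inflows and bounded releases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A river passes through $n$ dams of capacity $L$. The tributary inflows are independent and identically distributed over dams and periods, with variance $\sigma^2$ and a finite exponential moment. Each release has to stay within a fixed distance $C$ of its normal value, and flooding and emptiness cause damage. We find the least capacity that keeps the long-run damage per dam below $\varepsilon$, as $\varepsilon\to0$ with $n\geq\varepsilon^{-2}$. It is asymptotic to $2\sigma^2S(1/\varepsilon)^2/C$, where $S(N)$ is the expected largest ratio of Gaussian weight to perimeter among subsets of an $N\times N$ grid. Its order is therefore $(\sigma^2/C)\log^{3/2}(1/\varepsilon)$. The formula is the same for an operator who knows only the past and for one who knows all future inflows.

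The result also belongs to the theory of random flows and matchings. For Gaussian supplies on a square grid it gives an on-line form of the Leighton--Shor theorem: one can build a flow row by row, without looking ahead, whose largest edge load is with high probability asymptotic to the off-line optimum.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Description of the system and formulation of the problem}
Dams $1,\ldots,n$, each of capacity $L$, stand one after another on a river. In period $t=1,2,\ldots$, dam $i$ receives an amount $X_i(t)$ from its own tributary. These amounts are independent and identically distributed, with mean $\mu$, variance $\sigma^2$ and a finite exponential moment. Compound Poisson input with light-tailed batches is the basic example.

Normally the river enters dam $1$ through an intake at rate $\mu_0$, and dam $i$ passes $\mu_0+i\mu$ to its successor. The operator may change these amounts by $F_0(t),F_1(t),\ldots,F_n(t)$, subject to
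\begin{equation}\label{tol}
|F_i(t)|\leq C .
\end{equation}
The levels $L_i(t)$ have to stay in $[0,L]$, and they satisfy
\begin{equation}\label{balance}
L_i(t)=L_i(t-1)+X_i(t)-\mu+F_{i-1}(t)-F_i(t)-U_i(t).
\end{equation}
The positive part $U_i^+(t)$ is water spilled out of the system (flooding). The negative part $U_i^-(t)$ is a deficit covered from outside (emptiness). The objective function is the long-run damage per dam,
\begin{equation}\label{obj}
J=\limsup_{T\to\infty}\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\E\bigl[j_1U_i^-(t)+j_2U_i^+(t)\bigr].
\end{equation}

A \textit{policy} specifies the initial levels and all $F_i(t)$ and $U_i(t)$. It is \textit{non-anticipating} if the initial levels do not depend on the inflows and the decisions of period $t$ depend only on the inflows up to period $t$. Independent randomization is allowed. A \textit{clairvoyant} policy may depend on all inflows.

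Let $L^*(\varepsilon,n)$ be the infimum of the capacities for which some non-anticipating policy has $J\leq\varepsilon$. Let $L^\circ(\varepsilon,n)$ be the same infimum for clairvoyant policies. The problem is to find both quantities when $\varepsilon$ is small and the cascade is long.

\subsection{Motivation, discussion of the study and review of related literature}
Abramov \cite{Ab07,Ab18} optimizes the load of a single large dam. The load is the same at all normal levels, the probabilities of emptiness and flooding have order $1/L$ at the optimum, and the answer depends on the distributions only through their first two moments. The planning question behind \cite{Ab18} is how water should be released to make these two disasters as unlikely as possible. That paper also points out that a realistic release rule varies with the level.

For one dam, a level-dependent release within the limits \eqref{tol} makes the risk exponentially small in $L$. On a river the matter is harder, because every correction made at one dam disturbs the next. We allow all release rules and address three questions.

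\smallskip
$\bullet$ How large must the dams be to achieve a given reliability?

$\bullet$ How much capacity would a perfect forecast save?

$\bullet$ Does the insensitivity found for one dam persist?

\smallskip
For inflows as above, fixed $C$ and $n\geq\varepsilon^{-2}$, Theorem \ref{thmB} answers all three. The capacity has order $\log^{3/2}(1/\varepsilon)$. A perfect forecast saves a vanishing fraction of it. The leading term depends on the inflow distribution only through $\sigma^2$.

The closest earlier work is that of Kanoria, Montanari, Tse and Zhang \cite{KMTZ}, who study essentially this model for energy stores on a line. Up to logarithmic factors in the exponent, their linear policies have damage $\exp(-\sqrt{CL}/\sigma)$, which corresponds to a capacity of about $\log^2(1/\varepsilon)$. They list this as the optimal order, with a lower bound that depends on a conjecture. For fixed $C$, our result shows that the correct power of $L$ in the exponent is $2/3$ rather than $1/2$.

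The same authors observed that time acts as a second space dimension. The clairvoyant problem is thus a planar flow problem, related to the minimax matching theorem of Leighton and Shor \cite{LS}, whose lower bound is due to Shor \cite{Shor}. We use the lattice form of that theorem proved by Ding and Wirth \cite{DW}. The order $\log^{3/2}$ for a \textit{clairvoyant} operator is a consequence of their work. Finer results on static planar problems, obtained by analysis across scales, appear in \cite{OPW,COPW,AGGT}. In all of these problems the whole input is known in advance.

On the dynamic side, Kanoria \cite{K21,K26} studies matching on a line. He shows in \cite{K26} that the \textit{average} matching distance can be brought within a constant factor of its clairvoyant value. Here both storages and flows are subject to hard bounds, and we show that the loss from not knowing the future is a factor $1+o(1)$.

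Several of our tools are borrowed. Dyadic decompositions and hyperbolic cosine potentials are standard in on-line balancing \cite{BJSS}, and a dyadic hierarchy is used in \cite{K21}. The variational formulas in Section \ref{secCorr} are of Lax--Oleinik type. Defining an effective constraint by mean passage values is the usual idea of homogenization. The new steps are Lemma \ref{lemCorr}, which enforces two opposite constraints without looking ahead, and its use to reproduce a clairvoyant solution scale by scale.

We do not address whether $S(N)/\log^{3/4}N$ converges. Water costs are treated only when they are linear in the level. The relative error in our formulas decays slowly, and the policy is not proposed for practical use.

\subsection{Organization of the paper}
Section \ref{secMeth} introduces a Gaussian cascade and describes the method. The main results are stated in Section \ref{secMain}. Section \ref{secTwo} gives two non-anticipating constructions, and Section \ref{secGauss} combines them. The control problem is solved in Section \ref{secSol}, and linear water costs are added in Section \ref{secLin}. The longer proofs of lemmas are collected in Section \ref{secProofs}.

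\section{Methodology of analysis}\label{secMeth}

\subsection{Cascade with Gaussian input and its characteristics}
Let $\xi_i(t)$, $1\leq i\leq n$, $1\leq t\leq T$, be real numbers, called the \textit{input} on $n$ dams and $T$ steps. An \textit{operation} for $\xi$ consists of storages $Q_i(t)$ and flows $F_i(t)$ such that
\begin{equation}\label{oper}
Q_i(t)-Q_i(t-1)=\xi_i(t)+F_{i-1}(t)-F_i(t)
\end{equation}
for these $i$ and $t$. Its \textit{size} is the largest of the numbers $|Q_i(t)|$ and $|F_i(t)|$, including $|Q_i(0)|$ and $|F_0(t)|$. Its \textit{mean storage} is the average of $Q_i(t)$ over $1\leq i\leq n$ and $1\leq t\leq T$. A sum of operations is an operation for the sum of the inputs.

An operation is a flow on the edges of $\mathbb Z^2$ with supplies $\xi$. By the max-flow min-cut theorem, its least possible size is
\begin{equation}\label{cut}
M(\xi)=\max_{Y}\frac{|\xi(Y)|}{|\partial Y|}.
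\end{equation}
Here $Y$ runs over the nonempty subsets of the $n\times T$ box, $\xi(Y)$ is the total input in $Y$, and $\partial Y$ is the set of edges of $\mathbb Z^2$ leaving $Y$. Both $\xi(Y)$ and $|\partial Y|$ add over components, so connected sets suffice.

The input is called \textit{Gaussian} if its entries are independent and standard normal. For Gaussian input with $T=n$ put
\[
S(n)=\E M(\xi),
\]
and let $S(x)=S(\lfloor x\rfloor)$. Since $16|Y|\leq|\partial Y|^2$, the function $M$ is $\frac14$-Lipschitz. Gaussian concentration \cite{Led} gives
\begin{equation}\label{conc}
\Prob\{|M(\xi)-S(n)|>x\}\leq2\mathrm e^{-8x^2}.
\end{equation}

We use two further known results.

\begin{lem}[Ding and Wirth \cite{DW}]\label{lemDW}
For $n\geq3$, the ratio $S(n)/\log^{3/4}n$ lies between two positive absolute constants.
\end{lem}

The quantity in \cite{DW} is the greedy lattice animal normalized by its boundary. Removing a root condition or inserting the absolute value increases its mean by $O(\sqrt{\log n})$ at most, by concentration and a union bound.

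\begin{lem}[Koml\'os, Major and Tusn\'ady \cite{KMT}]\label{lemKMT}
Let $X(1),X(2),\ldots$ be independent and identically distributed, with mean $\mu$, variance $\sigma^2$ and a finite exponential moment. They can be coupled with a standard Brownian motion $W$ so that, for some $c$ and all $T\geq2$, $x\geq0$,
\[
\Prob\Bigl\{\max_{t\leq T}\Bigl|\sum_{s\leq t}(X(s)-\mu)-\sigma W(t)\Bigr|>c\log T+x\Bigr\}\leq c\mathrm e^{-x/c}.
\]
\end{lem}

\subsection{Potentials and forward paths}\label{secPot}
Points of the plane are written $z=(t,y)$. A \textit{field} is a bounded function $u(t,y)$ that is Lipschitz in $y$ and constant in $t$ on each interval $(s-1,s]$ with $s$ an integer.

Put $B=[-1,1]^2$. A \textit{constraint set} is a compact convex set $K\supset B$ that is symmetric in both coordinate axes. Write $\|\zeta\|_K=\max_{v\in K}v\cdot\zeta$. A Lipschitz function $H$ on a rectangle or strip is \textit{$(K,u)$-admissible} if
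\[
(\partial_tH+u,\ \partial_yH)\in K\quad\text{almost everywhere.}
\]

A \textit{forward path} is a polygonal line along which $t$ does not decrease. Segments with constant $t$ may be traversed in either direction. Let $|\gamma|_K$ be the length of a path in the norm $\|\cdot\|_K$, and let $|\gamma|=|\gamma|_B$ be its $\ell^1$-length. If $H$ is $(K,u)$-admissible, then every forward path from $z'$ to $z$ in its domain satisfies
\begin{equation}\label{path}
\Bigl|H(z)-H(z')+\int_\gamma u\,\mathrm dt\Bigr|\leq|\gamma|_K .
\end{equation}
For almost every translate of a segment this follows by integration, and for the others by continuity.

Put $\nabla u_i(t)=u(t,i)-u(t,i-1)$. If $H$ is $(RB,u)$-admissible, then
\begin{equation}\label{pot}
\begin{aligned}
Q_i(t)&=H(t,i-1)-H(t,i),\\
F_i(t)&=H(t,i)-H(t-1,i)+u(t,i)
\end{aligned}
\end{equation}
is an operation for $\nabla u$ of size at most $R$. Conversely, suppose that $u$ is linear in $y$ between consecutive integers. Then every operation for $\nabla u$ of size at most $R$ arises in this way: define $H$ on the lattice by \eqref{pot} and interpolate bilinearly.

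\subsection{Outline of the method}
Either one of the two inequalities in \eqref{path} can be enforced by a formula that uses only the past. The difficulty is to enforce both, because a run of full dams has to pass on everything that it receives.

We first use a small part of the capacity to replace the input by $\nabla u$, where $u$ is a sum over dyadic scales with a deterministic bound at each scale. We then add these scales in groups, from the coarsest to the finest. After each addition the potential is corrected, without anticipation, to fit a new constraint set. Runs of full dams remain short enough to meet only a few scales, so the flow through them stays under control. The constraint sets are deterministic. The clairvoyant solution is used only to prove that they are large enough.

\section{Main result}\label{secMain}

\subsection{Conditions and notation}
\begin{cond}\label{cond}
The variables $X_i(t)$ are independent and identically distributed, their variance $\sigma^2$ is positive, and $\E\mathrm e^{\theta|X_1(1)|}<\infty$ for some $\theta>0$. Their distribution and the positive numbers $C$, $j_1$, $j_2$ are fixed.
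\end{cond}

Put
\[
\mathcal L(R)=\frac{2\sigma^2R^2}{C},\qquad \Delta(n)=(\log n)^{2/3}(\log\log n)^3 .
\]
By Lemma \ref{lemDW}, $\Delta(n)=o(S(n))$. The letter $c$ denotes positive constants that may depend on the data in Condition \ref{cond} and on the exponent $A$ below.

\subsection{Formulation of the main result}
The first theorem locates the capacity at which operation without damage becomes possible.

\begin{thm}\label{thmA}
Assume Condition \ref{cond} and fix $A\geq2$. There is $c$ such that the following holds for all large $n$.

\textup{(i)} If $L\geq\mathcal L(S(n)+c\Delta(n))$, then some non-anticipating policy incurs no damage during $n^A$ periods, with probability at least $1-n^{-A}$.

\textup{(ii)} If $L\leq\mathcal L(S(n)-c\Delta(n))$, then every clairvoyant policy incurs damage within $n^2$ periods, with probability at least $1-n^{-A}$.
\end{thm}

The second theorem solves the problem for the objective function \eqref{obj}.

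\begin{thm}\label{thmB}
Assume Condition \ref{cond}. As $\varepsilon\to0$, uniformly in $n\geq\varepsilon^{-2}$, both $L^*(\varepsilon,n)$ and $L^\circ(\varepsilon,n)$ are equal to
\[
\frac{2\sigma^2}{C}\Bigl[S(1/\varepsilon)+O\bigl(\Delta(1/\varepsilon)\bigr)\Bigr]^2 .
\]
In particular, $L^*/L^\circ\to1$, and for small $\varepsilon$ both capacities lie between two absolute multiples of $(\sigma^2/C)\log^{3/2}(1/\varepsilon)$. The same holds if the intake cannot be regulated, that is, if $F_0\equiv0$.
\end{thm}

\section{Two non-anticipating constructions}\label{secTwo}

\subsection{Dyadic queues}
Let $\bar n$ be a power of two, and identify dam $i$ with $(i-1,i]$. For each dyadic interval $I\subset(0,\bar n]$ of length $|I|\geq2$, let $\chi_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Add one more index $I=*$, with $\chi_*=1$ on $(0,\bar n]$ and length $\bar n$. Put
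\[
\xi_I(t)=\frac1{|I|}\sum_i\chi_I(i)\xi_i(t),\qquad \omega_I(y)=\frac1{|I|}\int_0^y\chi_I .
\]
The functions $\chi_I$ form an orthogonal basis, so $\xi_i=\sum_I\xi_I\chi_I(i)$.

Fix a \textit{rate} $\kappa>0$, and start from $q_I(0)=0$. Let $f_I(t)$ be the point of $[-\kappa,\kappa]$ nearest to $|I|\,(q_I(t-1)+\xi_I(t))$, and put
\begin{equation}\label{queue}
q_I(t)=q_I(t-1)+\xi_I(t)-f_I(t)/|I| .
\end{equation}
The storages $\sum_Iq_I(t)\chi_I(i)$ and the flows $\sum_If_I(t)\omega_I(i)$ form a non-anticipating operation for $\xi$. A \textit{restart} of a queue before step $t$ means that $q_I(t-1)$ is replaced by $0$ in that step.

\begin{lem}\label{lemQ}
Let the $\xi_i(t)$ be independent, and suppose that $\E\mathrm e^{\theta\xi_i(t)}\leq\mathrm e^{v\theta^2/2}$ for $|\theta|\leq\lambda:=\kappa/v$. Allow restarts at deterministic times. If all indices of a family $\mathcal I$ contain a common dam and the times $t_I$ are deterministic, then
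\[
\E\exp\Bigl(\lambda\sum_{I\in\mathcal I}|q_I(t_I)|\Bigr)\leq4^{|\mathcal I|}.
\]
\end{lem}

The proof is in Section \ref{secProofs}.

\subsection{Correction of a potential}\label{secCorr}
Let $K$ be a constraint set and put $a=\|(0,1)\|_K$. Let $u$ be a field on $[0,T]\times\mathbb R$, and let $G$ be a Lipschitz function there with $|\partial_yG|\leq a$. Define
\begin{equation}\label{proj}
\begin{aligned}
G^+(z)&=\sup\Bigl[G(z')-\int_\gamma u\,\mathrm dt-|\gamma|_K\Bigr],\\
H(z)&=\inf\Bigl[G^+(z')-\int_\gamma u\,\mathrm dt+|\gamma|_K\Bigr],
\end{aligned}
\end{equation}
where the extrema are over all $z'$ and all forward paths $\gamma$ from $z'$ to $z$. Write $H=\mathcal P_{K,u}G$. The function $H(t,\cdot)$ depends only on $G$ and $u$ up to time $t$.

\begin{lem}\label{lemCorr}
The function $H$ is Lipschitz and $|\partial_yH|\leq a$. Suppose in addition that, for some $D,\delta>0$,

\textup{(a)} $(\delta,a)\in K$ and $|\partial_yG|\leq a-1$;

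\textup{(b)} $|G(z)-G(z')+\int_\gamma u\,\mathrm dt|\leq|\gamma|_K+D$ for every forward path from $z'$ to $z$;

\textup{(c)} $|u(t,y)-u(t,y')|\leq\delta$ whenever $|y-y'|\leq3D$.

\noindent Then $H$ is $(K,u)$-admissible and $|H-G|\leq D$.
\end{lem}

The proof is in Section \ref{secProofs}. The additive error $D$ is removed at no cost in $K$. The condition $(\delta,a)\in K$ says that the flow still has a range of $2\delta$ when the storage is at its limit.

\section{Asymptotic analysis of the Gaussian cascade}\label{secGauss}

Put $k=\log_2n$ and $\Delta=\Delta(n)$, and let $\bar n$ be the least power of two not less than $nk^2$. The aim of this section is the following statement.

\begin{prop}\label{prop}
Fix $A\geq2$. There is $c$ such that the following holds for all large $n$. Let $1\leq R\leq k^{0.9}$, $n\leq T_0\leq n^2$ and $x\in\mathbb R$. Suppose that, with probability at least $2/3$, Gaussian input on $n$ dams and $T_0$ steps has an operation of size at most $R$ and mean storage at least $x$.

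Then Gaussian input on $\bar n$ dams and $T=\lceil n^A\rceil$ steps has a non-anticipating operation for which, with probability at least $1-n^{-A}$, the size is at most $R+c\Delta$ and
\[
\frac1n\sum_{i=1}^nQ_i(t)\geq x-c\Delta\quad\text{for all }t\leq T .
\]
\end{prop}

An event is called \textit{likely} if its complement has probability at most $n^{-A-1}$ for large $n$.

\subsection{Decomposition into scales}
Let $\Gamma$ be the least power of two not less than $k^8$, and put
\[
\kappa=k^{1/3},\quad w=\lceil k^{1/3}\rceil,\quad m=\lfloor k/w\rfloor-1,\quad b_l=2^{lw},\quad\rho=\lceil k^2\rceil .
\]
For large $n$ we have $\Gamma^5\leq2^w$ and $b_m\leq2^{-w}n$.

Run the dyadic queues with rate $\kappa$ on Gaussian input, defined for all steps. Restart queue $I$ after every $\rho|I|$ steps, and call these time intervals its \textit{epochs}. The content left at the end of an epoch stays in storage and is released in equal parts during the next epoch. A leftover $q$ causes a flow of at most $|q|/\rho$. The processes $f_I$ are symmetric in law, and they are independent over indices and epochs.

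For a set $\mathcal S$ of indices put
\[
\xi^{\mathcal S}_i=\sum_{I\in\mathcal S}\xi_I\chi_I(i),\qquad u^{\mathcal S}(t,y)=\sum_{I\in\mathcal S}f_I(\lceil t\rceil)\,\omega_I(y).
\]
Take the queue contents and leftovers of $\mathcal S$ as storages, and the releases of leftovers as flows. This is a non-anticipating operation for $\xi^{\mathcal S}-\nabla u^{\mathcal S}$, which we call the \textit{buffer} of $\mathcal S$. Apply Lemma \ref{lemQ} with $v=1$, once at the current time and once at the ends of the preceding epochs. A union bound over dams and times shows that, for some $c_1=c_1(A)$, it is likely that
\begin{equation}\label{buffer}
\text{every buffer has size at most }c_1k^{2/3}\text{ up to time }T .
\end{equation}

For powers of two $r\leq s$, let $u_{(r,s]}$ be the field formed by the dyadic intervals with $r<|I|\leq s$, extended to $y\in\mathbb R$ with period $\bar n$. Then
\begin{equation}\label{bounds}
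|u_{(r,s]}|\leq\tfrac12\kappa\log_2(s/r),\qquad|\partial_yu_{(r,s]}|\leq\kappa/r .
\end{equation}
For $l=1,\ldots,m$, split the scales between $b_{l-1}$ and $b_l$ into a short \textit{gap} and a long \textit{band}:
\[
\psi_l=u_{(b_{l-1},\,\Gamma^3b_{l-1}]},\qquad\varphi_l=u_{(\Gamma^3b_{l-1},\,b_l]} .
\]
Put $\psi_{m+1}=0$. Note that $|\varphi_l|\leq k$. A rough estimate is enough for the gaps.

\begin{lem}\label{lemGap}
There is $\beta_0=O(\log^3k)$ for which the following is likely. For all $l\leq m$ and all forward paths in $[0,T]\times\mathbb R$,
\begin{equation}\label{gap}
\Bigl|\int_\gamma\psi_l\,\mathrm dt\Bigr|\leq\beta_0|\gamma|+10k^4\Gamma^3b_{l-1}.
\end{equation}
\end{lem}

\subsection{Effective constraint sets}
We define deterministic constraint sets recursively, from the finest band to the coarsest. Start with $K_0=(R+c_1k^{2/3})B$. Given $K_{l-1}$, put
\[
d_l^\pm(z,\zeta)=\inf\Bigl[\,|\gamma|_{K_{l-1}}\mp\int_\gamma\varphi_l\,\mathrm dt\Bigr],\qquad\bar d_l(\zeta)=\E d_l^+(0,\zeta),
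\]
where the infimum is over forward paths from $z$ to $z+\zeta$. Let $\Lambda_l=\Gamma b_l$, and let $\mathcal Z_l$ be the set of vectors with $\ell^1$-norm $\Lambda_l$ and nonnegative time coordinate. Put
\[
K_l^\circ=\{v:\ |v\cdot\zeta|\leq\bar d_l(\zeta)+3\Lambda_l\text{ for all }\zeta\in\mathcal Z_l\}.
\]
Let $K_l=K_l^\circ+B$ if $K_l^\circ$ is nonempty, and $K_l=B$ otherwise.

The law of $\varphi_l$ is invariant under $y\mapsto-y$, so $K_l$ is a constraint set. The straight path gives $\bar d_l(\zeta)\leq\|\zeta\|_{K_{l-1}}$, because $\E\varphi_l=0$. Hence
\begin{equation}\label{incl}
K_l\subset K_{l-1}+4B,\qquad B\subset K_l\subset kB .
\end{equation}

\begin{lem}\label{lemConc}
It is likely that, for all $l\leq m$, $z\in[0,T]\times\mathbb R$ and $\zeta\in\mathcal Z_l$,
\begin{equation}\label{lln}
|d_l^\pm(z,\zeta)-\bar d_l(\zeta)|\leq\Lambda_l .
\end{equation}
\end{lem}

\begin{lem}\label{lemNon}
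Under the hypothesis of Proposition \ref{prop}, all the sets $K_l^\circ$ are nonempty, and $K_m$ contains a point $(0,-x')$ with $x'\geq x-ck^{2/3}$.
\end{lem}

Lemmas \ref{lemGap}, \ref{lemConc} and \ref{lemNon} are proved in Section \ref{secProofs}. The conclusion of Lemma \ref{lemNon} is deterministic, which is why a non-anticipating operator can use it.

\subsection{Construction of the operation}
\begin{proof}[Proof of Proposition \ref{prop}]
Put $\delta=2w\kappa$, $\beta=3\beta_0+6$ and
\[
u_l=u_{(b_l,b_m]},\qquad\widehat K_l=K_l+\bigl(\delta+\beta(m-l)\bigr)B .
\]
Then $u_m=0$ and $u_{l-1}=u_l+\varphi_l+\psi_l$. Define
\[
H_m(t,y)=-x'y,\qquad H_{l-1}=\mathcal P_{\widehat K_{l-1},\,u_{l-1}}H_l\quad(l=m,\ldots,1).
\]
By \eqref{incl}, the numbers $a_l=\|(0,1)\|_{\widehat K_l}$ satisfy $a_l\leq a_{l-1}-1$. So the functions $H_l$ are defined for every input, and they are non-anticipating.

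Assume \eqref{buffer}, \eqref{gap} and \eqref{lln}. We show by downward induction that $H_l$ is $(\widehat K_l,u_l)$-admissible. For $l=m$ this is Lemma \ref{lemNon}. Suppose that it holds for $l$. We check the hypotheses of Lemma \ref{lemCorr} with $G=H_l$ and $D=D_l:=\Gamma^4b_l$.

Hypothesis (a) holds because $a_l\leq a_{l-1}-1$ and $\widehat K_{l-1}$ is the sum of a constraint set and $\delta B$. For (c), let $|y-y'|\leq3D_l$ and treat the scales below and above $D_l$ separately. By \eqref{bounds},
\[
|u_{l-1}(t,y)-u_{l-1}(t,y')|\leq\kappa(w+4\log_2\Gamma)+3\kappa\leq\delta .
\]

For (b), take a forward path $\gamma$ from $z'$ to $z$. Cut it each time it first reaches $\ell^1$-distance $\Lambda_l$ from the preceding cut, beginning at $z'$. Let $\gamma'$ be the forward path formed by the chords of the pieces. Then $|\gamma'|\leq|\gamma|$, and \eqref{path} gives
\begin{equation}\label{e1}
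\Bigl|H_l(z)-H_l(z')+\int_{\gamma'}u_l\,\mathrm dt\Bigr|\leq|\gamma'|_{K_l}+\bigl(\delta+\beta(m-l)\bigr)|\gamma| .
\end{equation}

Every piece but the last has a displacement $\zeta\in\mathcal Z_l$. Since $K_l^\circ$ is nonempty, $\|\zeta\|_{K_l}\leq\bar d_l(\zeta)+4\Lambda_l$. By \eqref{lln}, both values $d_l^\pm$ for this piece are at least $\|\zeta\|_{K_l}-5\Lambda_l$. For the last piece we use $|\varphi_l|\leq k$ and $K_l\subset kB$. Summation gives
\begin{equation}\label{e2}
\Bigl|\int_\gamma\varphi_l\,\mathrm dt\Bigr|\leq|\gamma|_{K_{l-1}}-|\gamma'|_{K_l}+5|\gamma|+2k\Lambda_l .
\end{equation}

At almost every time the paths $\gamma$ and $\gamma'$ are within $2\Lambda_l$ of each other. The field $u_l-\psi_{l+1}$ has Lipschitz constant at most $\kappa/(\Gamma^3b_l)$ in $y$, so its integrals along the two paths differ by at most $|\gamma|$. Apply \eqref{gap} to $\psi_{l+1}$ on both paths and to $\psi_l$ on $\gamma$. We obtain
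\begin{multline}\label{e3}
\Bigl|\int_\gamma u_l\,\mathrm dt-\int_{\gamma'}u_l\,\mathrm dt\Bigr|+\Bigl|\int_\gamma\psi_l\,\mathrm dt\Bigr|\\
\leq(3\beta_0+1)|\gamma|+30k^4\Gamma^3b_l .
\end{multline}
The right-hand sides of \eqref{e1}--\eqref{e3} add up to at most $|\gamma|_{\widehat K_{l-1}}+D_l$. This is (b), and the induction is complete. Lemma \ref{lemCorr} also gives $|H_0-H_m|\leq\sum_lD_l\leq n$.

Let $u$ be the field formed by all indices. Then
\[
\xi=\nabla u_0+(\xi-\nabla u)+\nabla(u-u_0).
\]
For the first term use the operation \eqref{pot} given by $H_0$. Its size is at most
\[
R+c_1k^{2/3}+\delta+\beta m=R+O(\Delta),
\]
and its average storage over the first $n$ dams is $[H_0(t,0)-H_0(t,n)]/n\geq x'-2$. For the second term use the buffer. For the third use zero storages and the flows $u-u_0$. These involve $O(w)$ scales, so their size is $O(k^{2/3})$. The sum of the three operations has the required properties.
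\end{proof}

\begin{cor}\label{corS}
If $n\leq n'\leq n\log_2^2n$, then $0\leq S(n')-S(n)\leq c\Delta(n)$ for large $n$.
\end{cor}

\begin{proof}
The function $S$ is nondecreasing. By \eqref{cut} and \eqref{conc}, Proposition \ref{prop} applies with $R=S(n)+1$, $T_0=n$ and $x=-R$. Restrict the resulting operation to an $n'\times n'$ box, and use \eqref{cut} and \eqref{conc} for that box.
\end{proof}

\section{A solution to the control problem}\label{secSol}

\subsection{Passage between the two models}
Let $R$ have order $k^{3/4}$. Group the periods into steps of $\nu^2=\lceil(\sigma R/C)^2\rceil$ periods, and measure water in units of $\sigma\nu$. Then $\nu$ has order $k^{3/4}$, and
\begin{equation}\label{units}
R\leq C\nu/\sigma\leq R+1,\qquad\mathcal L(R)\leq2\sigma\nu R\leq\mathcal L(R+1).
\end{equation}

\subsubsection{From a policy to an operation}\label{secDown}
Consider any policy with $L\leq\mathcal L(R)$, on a block of at most $n$ dams and at most $n^2$ periods. Couple each tributary with a Brownian motion $W_i$ by Lemma \ref{lemKMT}, independently over $i$. Let $e_i(s)$ be the centred cumulative inflow minus $\sigma W_i$ after $s$ steps. It is likely that all $e_i(s)$ are $O(k)$. Put
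\[
\xi_i(s)=\frac{W_i(s\nu^2)-W_i((s-1)\nu^2)}{\nu},\qquad Q_i(s)=\frac{L_i(s\nu^2)-L/2-e_i(s)}{\sigma\nu}.
\]
As flows take the totals of $F_i$ over the steps, divided by $\sigma\nu$. Define $\bar U_i(s)$ from $U_i$ in the same way. By \eqref{balance}, this is an operation for $\xi-\bar U$, where $\xi$ is Gaussian. By \eqref{units}, it is likely to have size at most $R+\sqrt k$.

\subsubsection{From an operation to a policy}\label{secUp}
Suppose that Gaussian input on $\bar n$ dams has a non-anticipating operation that is likely to have size at most $R-c_2k^{2/3}$ during $\lceil n^A\rceil$ steps. We claim that, if $c_2$ is large enough and $L\geq\mathcal L(R+1)$, some non-anticipating policy avoids damage during $n^A$ periods with probability at least $1-n^{-A}$.

Let $\Xi_i(s)$ be the centred inflow of dam $i$ in step $s$, in the new units. Couple it with a standard normal variable $\xi_i(s)$ by Lemma \ref{lemKMT}, separately for each dam and each step. At the end of step $s$ the operator draws $\xi_i(s)$ from its conditional distribution. For $i>n$ the operator simulates $\xi_i(s)$ and puts $\Xi_i(s)=\xi_i(s)$.

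The differences $\eta=\Xi-\xi$ are independent and centred, and they have exponential tails on the scale $\nu^{-1}\log\nu$. Hence
\[
\E\mathrm e^{\theta\eta}\leq\exp(c\,\theta^2\nu^{-2}\log^2\nu)\quad\text{for }|\theta|\leq\nu/(c\log\nu).
\]
So Lemma \ref{lemQ} applies to $\eta$ with rate $k^{-1/3}$ and $v=k^{-2/3}$, without restarts. It gives a non-anticipating operation for $\eta$ that is likely to have size $O(k^{2/3})$. Adding the operation for $\xi$ gives an operation $(Q,F)$ for $\Xi$.

Start dam $i$ at level $L/2+\sigma\nu Q_i(0)$. In the first step make no changes to the normal releases. In each period of step $s+1$ use the change $\sigma F_i(s)/\nu$. After a fraction $\alpha$ of step $s+1$, the level of dam $i$ differs from $L/2$, in the new units, by
\begin{equation}\label{level}
(1-\alpha)Q_i(s-1)+\alpha Q_i(s)+(1-\alpha)\Xi_i(s)+\Xi_i' .
\end{equation}
Here $\Xi_i'$ is the centred inflow received so far in the current step. In the first step the difference is $Q_i(0)+\Xi_i'$. By Bernstein's inequality, it is likely that all $\Xi_i(s)$ and $\Xi_i'$ are $O(\sqrt k)$.

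Thus, for large $c_2$, all flows and all these differences are at most $R$ in absolute value, with probability at least $1-n^{-A}$. By \eqref{units}, the constraint \eqref{tol} then holds and the levels stay in $[0,L]$. On the exceptional event, the operator truncates the changes to $[-C,C]$ and uses the least $|U_i(t)|$ that keeps the level in $[0,L]$. This proves the claim.

\subsection{Proof of Theorem \ref{thmA}}
For (i), apply Proposition \ref{prop} with $R=S(n)+1$, $T_0=n$, $x=-R$ and with $A+1$ in place of $A$. Then apply Section \ref{secUp}.

For (ii), take $R=S(n)-c\Delta$. Suppose that there is no damage during $n\nu^2\leq n^2$ periods. On the likely event of Section \ref{secDown} we then have $M(\xi)\leq R+\sqrt k$ for an $n\times n$ box. By \eqref{conc}, this has probability less than $n^{-A-1}$. \qed

\subsection{Proof of Theorem \ref{thmB}}
Put $N=\lfloor1/\varepsilon\rfloor$. Since $L^\circ\leq L^*$, we bound $L^*$ from above and $L^\circ$ from below.

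\subsubsection{Upper bound}
Divide the cascade into segments of $n'=\lceil N\log N\rceil$ dams, completing the last one with simulated dams. Take $L=\mathcal L(S(n')+c\Delta(n'))$. Operate each segment by Theorem \ref{thmA}(i) with $A=4$, in cycles of $(n')^4$ periods. Damage has three sources.

The first dam of a segment does not receive the intake that its policy prescribes. The difference is at most $2C$ and is charged to $U$. As $n\geq n'$, this contributes $O(1/n')$ to $J$. Dam $1$ is treated in the same way, with $F_0\equiv0$.

The levels are reset through $U$ at the start of each cycle. This contributes $O(L/(n')^4)$.

A cycle fails with probability at most $(n')^{-4}$, and then the additional $|U_i(t)|$ is at most $|X_i(t)-\mu|+2C$. By the Cauchy--Schwarz inequality, this contributes $O((n')^{-2})$.

Hence $J=O(1/n')$, which is less than $\varepsilon$ for small $\varepsilon$. Corollary \ref{corS} gives $S(n')\leq S(N)+c\Delta(N)$, and the upper bound follows.

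\subsubsection{Lower bound}
Suppose that a clairvoyant policy has $J\leq\varepsilon$ with $L\leq\mathcal L(R)$, where $S(N)/2\leq R\leq S(N)$. It suffices to prove $R\geq S(N)-c\Delta(N)$. Put $k=\log_2N$ and $N'=\lceil N/k\rceil$.

Fix $\ell\leq N'$ and tile the cascade by blocks of $\ell$ dams and $\ell$ steps. The blocks cover at least half of the dams. So in some block
\[
\E\sum|\bar U_i(s)|\leq\frac{4\varepsilon\ell^2\nu}{\sigma\min(j_1,j_2)}\leq\frac\ell4 ,
\]
because $\varepsilon\ell\nu=O(k^{-1/4})$. Use Section \ref{secDown} in this block, with $N$ in place of $n$, and sum \eqref{oper} over a set $Y$. Together with Markov's inequality, this shows that
\[
\Theta_\ell=\max_{Y\subset[1,\ell]^2}\bigl[\,|\xi(Y)|-(R+\sqrt k)|\partial Y|\,\bigr]
\]
is at most $\ell$ with probability at least $1/2$. This function of the Gaussian input is $\ell$-Lipschitz. Concentration about the median gives
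\[
\Prob\{\Theta_\ell>\ell(1+4\sqrt k)\}\leq\mathrm e^{-8k}.
\]

Apply this to each of the at most $N^3$ subsquares of $[1,N']^2$. Every connected $Y\subset[1,N']^2$ lies in a subsquare of side at most $|\partial Y|$. Therefore $M(\xi)\leq R+6\sqrt k$ on $[1,N']^2$, with probability tending to one. By \eqref{conc}, $S(N')\leq R+7\sqrt k$. Corollary \ref{corS} gives $S(N)\leq S(N')+c\Delta(N)$, which finishes the proof. \qed

\section{Example of linear costs}\label{secLin}

As in \cite{Ab18}, let the water cost decrease linearly from $\overline c$ for an empty dam to $\underline c<\overline c$ for a full one. Capacity beyond the threshold of Theorem \ref{thmA} can be used to keep the levels high. Foresight gives no advantage of the leading order in this task either.

\begin{thm}
Assume Condition \ref{cond}, and fix $A\geq2$, $\overline c$ and $\underline c$. There is $c$ such that the following holds for all large $n$. Let $L=\mathcal L(R)$ with $0<R\leq AS(n)$. Suppose that, with probability at least $3/4$, a clairvoyant policy incurs no damage during $n^2$ periods and has water cost at most $c^\circ$, averaged over dams and periods.

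Then, for dams of capacity $\mathcal L(R+c\Delta(n))$, some non-anticipating policy has the following properties with probability at least $1-n^{-A}$. It incurs no damage during $n^A$ periods, and in each of these periods its average water cost is at most $c^\circ+O(\Delta(n)/S(n))$.
\end{thm}

\begin{proof}
Theorem \ref{thmA}(ii) gives $R\geq S(n)/2$. We may assume $\underline c\leq c^\circ\leq\overline c$. Choose $x\in[-R,R]$ so that the filling $\frac12+x/(2R)$ has cost $c^\circ$.

Apply Section \ref{secDown} with $T_0=\lfloor n^2/\nu^2\rfloor$ steps. The internal flows cancel in the sum of \eqref{balance} over $i$. So, in the absence of damage, it is likely that the average level changes by only $O(\sqrt k)$ new units within each step. Consequently, with probability at least $2/3$, Gaussian input has an operation of size at most $R+\sqrt k$ and mean storage at least $x-O(\sqrt k)$.

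Now use Proposition \ref{prop}, with $A+1$ in place of $A$, and Section \ref{secUp}. By \eqref{level}, the average level exceeds half the capacity by at least $x-O(\Delta)$ new units in every period. The capacity equals $2R+O(\Delta)$ such units. Hence the average filling is at least $\frac12+x/(2R)-O(\Delta/R)$.
\end{proof}

\section{Proofs}\label{secProofs}

\subsection*{Proof of Lemma \ref{lemQ}}
For $x,s\geq0$ we have
\begin{equation}\label{cosh}
\cosh\bigl((x-s)^+\bigr)\leq\mathrm e^{-s}\cosh x+1-\mathrm e^{-s},
\end{equation}
because $g(s)=\cosh((x-s)^+)-1$ satisfies $g'\leq-g$.

Put $s_I=\lambda\kappa/|I|=\lambda^2v/|I|$. Take any subfamily $\mathcal I'\subset\mathcal I$ and any signs. The sum $\lambda\sum_{I\in\mathcal I'}\pm\xi_I(t)$ is a linear combination of the $\xi_i(t)$. Its coefficients are at most $\lambda\sum1/|I|\leq\lambda$ in absolute value. By orthogonality, their squares add up to $\lambda^2\sum1/|I|$. Expanding the hyperbolic cosines into exponentials gives, for any numbers $x_I$,
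\begin{equation}\label{prod}
\E\prod_{I\in\mathcal I'}\cosh\bigl(\lambda(x_I+\xi_I(t))\bigr)\leq\prod_{I\in\mathcal I'}\mathrm e^{s_I/2}\cosh(\lambda x_I).
\end{equation}

We show by induction on $t$ that, for all subfamilies at once,
\[
\E\prod_{I\in\mathcal I'}\cosh\bigl(\lambda q_I(t\wedge t_I)\bigr)\leq2^{|\mathcal I'|}.
\]
This is clear for $t=0$. For an index with $t_I\geq t$, relation \eqref{queue} reduces $\lambda|q_I(t-1)+\xi_I(t)|$ by $s_I$, or to zero. Apply \eqref{cosh} to each such factor and expand the product. Then use \eqref{prod} conditionally on the past, followed by the induction hypothesis. A restart only decreases the factor $\cosh(\lambda q_I(t-1))$. In the resulting bound each index with $t_I\geq t$ contributes
\[
2\mathrm e^{-s_I/2}+1-\mathrm e^{-s_I}\leq2 ,
\]
and each other index contributes $2$. The lemma follows from $\mathrm e^{|x|}\leq2\cosh x$. \qed

\subsection*{Proof of Lemma \ref{lemCorr}}
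The extrema in \eqref{proj} are finite, since $u$ is bounded, the time interval is finite, and $|\gamma|_K$ is at least $a$ times the displacement in $y$. Concatenation of paths gives, for every forward path from $z'$ to $z$,
\begin{equation}\label{dp}
\begin{aligned}
G^+(z)-G^+(z')+\int_\gamma u\,\mathrm dt&\geq-|\gamma|_K,\\
H(z)-H(z')+\int_\gamma u\,\mathrm dt&\leq|\gamma|_K .
\end{aligned}
\end{equation}
Segments with constant $t$ show that $G^+$ and $H$ are $a$-Lipschitz in $y$. Segments with constant $y$ bound their time increments on one side.

For the other side, take a path ending at $(t+h,y)$ and replace its time coordinate $s$ by $\min(s,t)$. By the symmetry of $K$, its $K$-length does not increase. The integral of $u$ and the value at the starting point change by $O(h)$. This shows first that $G^+$ is Lipschitz, and then that $H$ is.

Now assume (a)--(c). The path of length zero and (b) give
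\begin{equation}\label{close}
G\leq G^+\leq G+D,\qquad G-D\leq H\leq G^+ .
\end{equation}
Write $K=\{(F,p):|p|\leq a,\ |F|\leq\Psi(p)\}$. The function $\Psi$ is even and nonnegative, and $\Psi(p)=\inf_s[\|(1,s)\|_K-ps]$. Applying \eqref{dp} to short segments at points of differentiability, we get, almost everywhere,
\[
\partial_tG^++u\geq-\Psi(\partial_yG^+),\qquad\partial_tH+u\leq\Psi(\partial_yH).
\]
On the set $\{H=G^+\}$ the two gradients agree almost everywhere, so $H$ satisfies both bounds there. It remains to prove that
\begin{equation}\label{key}
\partial_tH+u\geq0\quad\text{almost everywhere on }\{H<G^+\}.
\end{equation}

Let $z=(t,y)$ satisfy $t>0$ and $H(z)<G^+(z)$. For small $h>0$ choose a path $\gamma$ whose value in \eqref{proj} is at most $H(z)+h^2$. A path starting at time $t-h$ or later has value at least $G^+(z)-O(h)$, because $G^+$ is Lipschitz with constant $a$ in $y$. Hence $\gamma$ starts before time $t-h$.

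Let $z''=(s,y'')$ be a point of $\gamma$ with $s\geq t-h$. The part of $\gamma$ up to $z''$ has value at least $H(z'')$, so
\[
H(z)+h^2\geq H(z'')+a|y-y''|-O(h).
\]
On the other hand, \eqref{close} and (a) give
\[
H(z)\leq H(z'')+2D+(a-1)|y-y''|+O(h).
\]
Thus $|y-y''|\leq2D+O(h)\leq3D$. By (c), the integral of $u$ along $\gamma$ after time $t-h$ is at most $\int_{t-h}^tu(s,y)\,\mathrm ds+\delta h$.

Now take $z''$ at time $t-h$. Since $(\delta,\pm a)\in K$, the rest of $\gamma$ has $K$-length at least $\delta h+a|y-y''|$. Therefore
\[
\begin{aligned}
H(z)+h^2&\geq H(t-h,y'')+a|y-y''|-\int_{t-h}^tu(s,y)\,\mathrm ds\\
&\geq H(t-h,y)-\int_{t-h}^tu(s,y)\,\mathrm ds .
\end{aligned}
\]
Dividing by $h$ and letting $h\to0$ proves \eqref{key}. \qed

\subsection*{Proof of Lemma \ref{lemGap}}
Fix a dyadic scale $\ell\leq b_m$ and put $g=u_{(\ell/2,\ell]}$. A \textit{cell} is a set $(r\ell,(r+1)\ell]\times I$, where $r$ is an integer and $|I|=\ell$. An epoch of $I$ contains $\rho$ cells.

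Let $q^0$ be the content of the queue at the start of a cell. Let $Z$ be the largest absolute sum of $\xi_I$ over consecutive steps in the cell. The release in \eqref{queue} always moves the content towards zero, so $|q_I|\leq|q^0|+Z$ in the cell. By \eqref{queue}, every integral of $f_I$ over a time interval in the cell is at most $\ell(3Z+2|q^0|)$ in absolute value.

Call the cell \textit{bad} if $3Z+2|q^0|>\log^2k$. The sum of $\xi_I$ over the cell has variance one, and $\E\mathrm e^{\kappa|q^0|}\leq4$ by Lemma \ref{lemQ}. So for large $k$ a cell is bad with probability at most $\exp(-\log^2k)$. Write $g=g_0+g_1$, where $g_1$ is the part of $g$ in bad cells.

In the strip $r\ell\leq t\leq(r+1)\ell$ put $P(t,y)=\int_{r\ell}^tg_0(s,y)\,\mathrm ds$. Then $|P|\leq\ell\log^2k$ and $|\partial_yP|\leq\log^2k$. Along a path in the strip, $g_0\,\mathrm dt=\mathrm dP-\partial_yP\,\mathrm dy$. Summation over the strips gives
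\[
\Bigl|\int_\gamma g_0\,\mathrm dt\Bigr|\leq2(|\gamma|+2\ell)\log^2k .
\]

For $g_1$, tile the half-plane by squares of side $\rho^2\ell$. Each square contains $\rho^3$ pairs of an interval and an epoch, and these pairs are independent. The probability that $k$ or more of them contain a bad cell is at most $[\rho^4\exp(-\log^2k)]^k$. By periodicity in $y$, the number of distinct squares up to time $T$, over all scales, is polynomial in $n$. So it is likely that each square has at most $k\rho$ bad cells.

A forward path spends time at most $\ell$ in a cell. The bad cells of one square therefore contribute at most $k\rho\kappa\ell\leq k^4\ell$. The path meets at most $4(|\gamma|/(\rho^2\ell)+1)$ squares. Altogether,
\[
\Bigl|\int_\gamma g\,\mathrm dt\Bigr|\leq3|\gamma|\log^2k+5k^4\ell .
\]
Summing over the $3\log_2\Gamma$ scales of $\psi_l$ gives \eqref{gap}. \qed

\subsection*{Proof of Lemma \ref{lemConc}}
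The values $d_l^\pm$ are $2k$-Lipschitz in each endpoint, for the $\ell^1$-distance. Indeed, adding a segment of length $h$ to a path costs at most $2kh$. To shorten the time interval by $h$, truncate the time coordinate as in the proof of Lemma \ref{lemCorr}, at a cost of at most $kh$.

We may therefore round $z$ to the lattice $\rho b_l\mathbb Z\times b_l\mathbb Z$, and $\zeta$ to a $b_l$-net of $\mathcal Z_l$. The errors in $d_l^\pm$ and $\bar d_l$ are $O(k\rho b_l)=o(\Lambda_l)$. By periodicity in $y$, only polynomially many cases in $n$ remain.

For a lattice point $z$, both $d_l^+(z,\zeta)$ and $d_l^-(z,\zeta)$ have the law of $d_l^+(0,\zeta)$. The restrictions of $\varphi_l$ to consecutive time intervals of length $\rho b_l$ are independent. At most $\Gamma/\rho+1$ of them affect $d_l^+(0,\zeta)$, and each affects it by at most $2k\rho b_l$. The bounded differences inequality \cite{McD} gives
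\[
\Prob\{|d_l^+(0,\zeta)-\bar d_l(\zeta)|>\Lambda_l/2\}\leq2\exp\Bigl(-\frac{\Gamma}{16\rho k^2}\Bigr)\leq2\mathrm e^{-k^3}.
\]
A union bound completes the proof. \qed

\subsection*{Proof of Lemma \ref{lemNon}}
Let $\mathcal S$ be the set of intervals belonging to the bands, and put $\Phi_l=\varphi_{l+1}+\dots+\varphi_m$. The input $2\xi^{\mathcal S}-\xi$ is an orthogonal transformation of $\xi$, so it is Gaussian too.

With probability at least $1/3$, both inputs have operations on the first $n$ dams and $T_0$ steps with size at most $R$ and mean storage at least $x$. Fix one realization for which this happens and \eqref{buffer} and \eqref{lln} hold. The average of the two operations is an operation for $\xi^{\mathcal S}$. Subtracting the buffer of $\mathcal S$ gives an operation for $\nabla\Phi_0$. By Section \ref{secPot}, there is a $(K_0,\Phi_0)$-admissible function $H^0$ on $\Omega_0=[0,T_0]\times[0,n]$. The average of $-\partial_yH^0$ is at least $x-c_1k^{2/3}-1$.

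For $l\geq1$ let $\Omega_l$ be $\Omega_0$ with a border of width $3\Gamma^2b_l$ removed. We construct a $(K_l,\Phi_l)$-admissible function $H^l$ on $\Omega_l$ by induction. Suppose that $H=H^{l-1}$ is given, and put
\[
V=(\partial_tH+\Phi_l,\ \partial_yH).
\]
The coordinates of $V$ are at most $2k$ in absolute value. By \eqref{bounds}, $|\partial_y\Phi_l|\leq\kappa/(\Gamma^3b_l)$.

Let $\zeta\in\mathcal Z_l$, $z_0\in\Omega_l$ and $z\in z_0+[0,\Gamma^2b_l]^2$. Choose a path $\gamma$ that attains $d_l^\pm(z,\zeta)$ to within $1$. Comparison with the straight path gives $|\gamma|\leq|\gamma|_{K_{l-1}}\leq4k\Lambda_l$, so $\gamma$ lies in $\Omega_{l-1}$. By \eqref{path} and \eqref{lln},
\[
\pm\Bigl[H(z+\zeta)-H(z)+\int_\gamma\Phi_l\,\mathrm dt\Bigr]\leq\bar d_l(\zeta)+\Lambda_l+1 .
\]
Replacing $\gamma$ by the straight path changes the integral by $O(\kappa k\Lambda_l/\Gamma^2)$. Hence, for almost every such $z$,
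\[
\Bigl|\int_0^1V(z+s\zeta)\cdot\zeta\,\mathrm ds\Bigr|\leq\bar d_l(\zeta)+2\Lambda_l .
\]

Let $\bar V(z_0)$ be the average of $V$ over the square $z_0+[0,\Gamma^2b_l]^2$. Shifting the square by $s\zeta$ changes this average by $O(k/\Gamma)$. So averaging over $z$ gives $|\bar V(z_0)\cdot\zeta|\leq\bar d_l(\zeta)+3\Lambda_l$. This holds for all $\zeta\in\mathcal Z_l$, which means that $\bar V(z_0)\in K_l^\circ$. In particular, $K_l^\circ$ is nonempty.

Define $H^l(t,y)$ as the average, over $(s,r)\in[0,\Gamma^2b_l]^2$, of
\[
H(t+s,y+r)+\int_t^{t+s}\Phi_l(\tau,y)\,\mathrm d\tau .
\]
Differentiation shows that each coordinate of $(\partial_tH^l+\Phi_l,\partial_yH^l)-\bar V$ is at most $\Gamma^2b_l\sup|\partial_y\Phi_l|\leq\kappa/\Gamma$ in absolute value. Thus $H^l$ is $(K_l,\Phi_l)$-admissible, and the induction is complete.

The average of $\partial_yH^l$ over $\Omega_l$ differs from that of $\partial_yH^{l-1}$ over $\Omega_{l-1}$ by $O(\kappa/\Gamma+k\Gamma^2b_l/n)$, which is less than $1$. Let $x'$ be the average of $-\partial_yH^m$. Then $x'\geq x-c_1k^{2/3}-m-1$. Since $K_m$ is convex and symmetric in both axes, it contains $(0,-x')$. \qed

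\end{document}
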